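# Layered excitable networks can be controlled to error 1/N far from criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback control of the firing rate of a random excitable network has been found to work best near criticality and for homogeneous degrees. Here we prove that, for the same binary neurons and the same proportional controller, suitable wiring removes both requirements. Given any finite list of degrees with minimum $k_{\min}\ge3$, we arrange $N$ excitatory neurons in a chain of fixed-size layers that has these degrees outside its two end layers. For every synaptic weight above $1/k_{\min}$, every gain in $(0,1)$ and every target rate in $(0,1)$, the long-time root-mean-square error is $O(1/N)$. Averaged over targets, no network can improve this order, and well-mixed regular critical networks have error at least of order $N^{-1/2}$. Inhibition is allowed if the gain is weak or the control signal is clipped. The cost is speed. Under weak gain, an excitatory network with polynomially growing neighborhoods that is accurate at one coupling strength must settle slowly when the coupling is raised by a fixed factor. The chain attains the order of this bound.

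---

Networks of excitable neurons acquire several useful properties when the largest eigenvalue $\lambda$ of their coupling matrix is close to the critical value $1$ [1–3]. Finlinson, Shew, Larremore and Restrepo [4] added ease of control to this list. Using an averaged network and simulations, they found that proportional feedback of gain $\mu$ holds a homogeneous network at a target rate with relative error $|\lambda-1|/|1-\lambda+\mu|$. For heterogeneous degrees, even $\lambda=1$ gave zero error only for targets below $\langle k\rangle/k_{\max}$. In this Letter we ask how far these limits can be improved by changing only the wiring. We show that a long feedforward chain, with coupling strong enough to saturate every node, can be held within $O(1/N)$ of any target. We then prove lower bounds that identify what wiring cannot improve.

The ingredients of the mechanism are known. Synfire chains carry all-or-none packets of activity [5–7], which makes supercritical chains poor transmitters of graded rates [8]. Bistable units [9] and feedforward chains [10] can act as integrators, the former without fine tuning. Broadcast error signals have been used to recruit stochastic binary actuators [11], and feedback can regulate the number of packets in a network [12]. Critical behavior itself can be extended over a range of couplings by modular structure [13] or divisive feedback [14]. To our knowledge, no earlier work shows that the controller of Ref. [4] can reach error $O(1/N)$ away from criticality, or proves the accompanying limit on speed. Our results concern the exact stochastic dynamics.

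We use the model of Refs. [3, 4]. Node $i$ has state $s_i^t\in\{0,1\}$, and the population rate is $S^t=N^{-1}\sum_i s_i^t$. Given the past, nodes update independently according to

$$
s_i^{t+1}=1\ \text{ w.p. }\ \sigma\big[(A\mathbf s^t)_i+h^t\big],\qquad h^t=\mu(\hat S-S^t).\tag{1}
$$

Here $\sigma(x)=\min\{1,\max\{0,x\}\}$, the gain is $\mu>0$, and the target is $\hat S\in(0,1)$. This is the controller of Ref. [4] with uniform readout and control weights. We write $x^\pm=\max\{\pm x,0\}$.

Our networks are built from an $n\times n$ matrix $B$, $n\ge2$, which may have negative entries. The *chain* has $T$ layers of $n$ nodes, so $N=nT$. Layer $j+1$ receives input from layer $j$ through $B$, and there are no other links. We make two assumptions about $B$, viewed as an uncontrolled network of $n$ nodes.

(i) Every row sum is at least $g>1$. The all-off state $\mathbf 0$ and the all-on state $\mathbf 1$ are then absorbing.

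(ii) One of these two states can be reached from every state, and $\mathbf 1$ can be reached from some state with a single active node.

Starting from state $z$, let $\phi(z)$ be the probability of absorption in $\mathbf 1$, and let $\psi(z)$ be the mean time to absorption in $\mathbf 0$ or $\mathbf 1$. Let $\alpha>0$ be the average of $\phi$ over the $n$ single-spike states, and put

$$
\tau=\max_z\psi(z),\qquad \eta=\min\Big\{g-1,\ \frac{\alpha^2}{64n\tau}\Big\},\qquad m=n\mu .\tag{2}
$$

Our main result is that, under (i) and (ii), for every $T$, every initial state and every $x\ge0$,

$$
\boxed{\ \Pr\big(|S^t-\hat S|>x/T\big)\le e^{C-cx}\ }\tag{3}
$$

with positive constants independent of $T$, in each of the following cases:

(a) $\mu\le\eta$ and $t\ge2T$.

(b) $\mu$ is arbitrary, $h^t$ is clipped to $[-\eta,\eta]$, and $t\ge2T$.

(c) $\mu<1$, $B$ is entrywise at least some doubly stochastic matrix, and $t\ge4T$.

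In cases (a) and (b), $C$ and $1/c$ are bounded by a fixed polynomial in $\tau$, $1/\alpha$, $1/(g-1)$, $m$, $1/m$, $1/\hat S$ and $1/(1-\hat S)$. In case (c) they depend on $B$, $\mu$ and $\hat S$. For fixed $B$, the root-mean-square error is therefore $O(1/N)$.

Which networks does this cover? The simplest is the synfire chain $B_{ij}=g/n$, for any $g>1$. More generally, take any finite list of in- and out-degree pairs with equal totals and smallest entry $k_{\min}\ge3$. In the Supplemental Material we construct a primitive $0$–$1$ matrix $G$ with this degree distribution such that case (c) applies to $B=wG$ whenever

$$
w\,k_{\min}>1.\tag{4}
$$

Every layer but the first and last has the prescribed degrees, and the gain $\mu=1/2$ used in Ref. [4] is allowed. We also give a version with 20% inhibitory nodes, covered by (a) and (b). Finally, we show that for well-mixed excitatory layers of growing size, the gain $\mu=\eta$ gives error at most $(\log n)^{O(1)}/T$.

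The chain has $\lambda=0$, but this value plays no role. Fix $B=wG$, with largest eigenvalue $\lambda_B$, and join the last layer to the first through $\vartheta B$, where $0<\vartheta\le T^{-3}$. The network is now strongly connected, with $\lambda=\vartheta^{1/T}\lambda_B$. During $4T$ steps the new links change the trajectory with probability $O(T^{-2})$, so the root-mean-square error is still $O(1/N)$. For large $T$, every $\lambda\in(0,\lambda_B)$ is obtained in this way.

We now prove Eq. (3) in case (b). This includes case (a), where clipping never acts. Case (c) is reduced to (b) in the Supplemental Material. The constants $c$ and $C$ may change from line to line, always within the polynomial bounds above.

We follow the activity as it moves. *Packet* $b$ is the content of layer $1$ at time $b$, of layer $2$ at time $b+1$, and so on through time $b+T-1$. One time step removes the oldest packet, adds an all-off one, and updates all $T$ packets independently. The update uses the transition operator $Q_h$ of $B$ with input $h=h^t$. Call a packet *empty* in state $\mathbf 0$, *full* in state $\mathbf 1$, and *partial* otherwise. Full packets stay full, because $\eta\le g-1$. An empty packet *ignites*, that is, becomes nonempty, with probability $1-(1-h^+)^n\le nh^+$.

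Let $F$ and $P$ count the full and partial packets, and define

$$
D=T(\hat S-S),\qquad Y=\hat ST-F,\qquad Z=F+P-\hat ST .
$$

Since $F\le TS\le F+P$,

$$
-Z=Y-P\le D\le Y.\tag{5}
$$

It therefore suffices to bound the shortage $Y$ of full packets and the surplus $Z$ of nonempty ones.

We bound the shortage by an exponential drift argument in the manner of Hajek [15]. Put $\varepsilon=\alpha/(4\tau)$ and $f_0=\phi-\varepsilon\psi$, so that $|f_0|\le1$. On partial states, $Q_0\phi=\phi$ and $Q_0\psi=\psi-1$. The laws $Q_h(z,\cdot)$ and $Q_0(z,\cdot)$ differ by at most $n|h|$ in total variation. Equation (2) then gives, on partial states,

$$
Q_h\psi-\psi\le-\tfrac12,\qquad Q_hf_0-f_0\ge\tfrac\varepsilon2 .\tag{6}
$$

For an empty packet and $0\le h\le\eta$,

$$
Q_hf_0(\mathbf 0)\ge nh(1-h)^{n-1}\alpha-\varepsilon\tau nh\ge\alpha nh/4 .\tag{7}
$$

Let $\kappa=\min\{1,1/(16m\tau)\}$. Define $f(\mathbf 1)=1$, and $f=\kappa f_0$ on all other states. Assign the rate $r=1$ to partial packets, $r=nh^+$ to empty ones and $r=0$ to full ones. The increment $\Delta f$ of a packet satisfies $|\Delta f|\le2$ and is nonzero with probability at most $r$. Its mean is at least $\kappa\varepsilon r/2$ by Eqs. (6) and (7), since raising the value at $\mathbf 1$ from $\kappa$ to $1$ can only increase it. With $\theta=\kappa\varepsilon/16$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ yields

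$$
E\,e^{-\theta\Delta f}\le e^{-\theta\kappa\varepsilon r/4}.\tag{8}
$$

Set $V=\hat ST-\sum f$, where the sum is over packets. Then $|V-Y|\le\kappa P$, and so $V\le D+2P$. The total drive is $u=Nh^+=\min\{mD^+,n\eta T\}$. Since $D\le T$, it satisfies

$$
\min\{m,n\eta\}\,D^+\le u\le mY^+ .\tag{9}
$$

After the oldest packet is replaced, at least $P-1$ packets are partial. If $h>0$, then $F<\hat ST$, so at least $(1-\hat S)T-P$ packets are empty. Using $nh^+\le1/2$, we obtain for either sign of $h$

$$
\sum r\ge P/2+(1-\hat S)u-1\ge cV^+-1 .
$$

The replacement raises $V$ by at most $1$. Multiplying Eq. (8) over packets gives

$$
E\big[e^{\theta V_{t+1}}\mid\mathbf s^t\big]\le e^{\theta[2+(1-c)V_t]}.\tag{10}
$$

To control the partial packets, set $\Psi=\sum\psi$, so that $P\le\Psi\le\tau P$. Let $\theta'=\min\{1/(4\tau^2),\ \theta/(16\tau^2m)\}$. A partial packet has $Ee^{\theta'\Delta\psi}\le e^{-\theta'/4}$ by Eq. (6), and an empty one has $Ee^{\theta'\Delta\psi}\le e^{2\theta'\tau nh^+}$. By Eq. (9) and the choice of $\kappa$, we have $2\tau u\le2\tau mV^++P/8$. Hence, with $\omega=1/(8\tau)$,

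$$
E\big[e^{\theta'\Psi_{t+1}}\mid\mathbf s^t\big]\le e^{\theta'[1+(1-\omega)\Psi_t+2\tau mV_t^+]}.\tag{11}
$$

Write $a_t=\ln Ee^{\theta V_t}$ and $b_t=\ln Ee^{\theta'\Psi_t}$. Jensen's inequality in Eq. (10) and Hölder's inequality in Eq. (11) give

$$
a_{t+1}\le2\theta+(1-c)a_t,\qquad b_{t+1}\le\theta'+(1-\omega)b_t+\omega\ln(1+e^{a_t}).
$$

Both sequences are thus at most $C(1+W_0e^{-ct})$, where $W_0=Y_0^++P_0$.

Let $J_t$ be $Y_t^++P_t$ plus the number of ignitions in the step $t\to t+1$. We have $Y^++P\le V^++2\Psi$, and the number of ignitions is conditionally binomial with mean at most $mY_t^+$. The Cauchy–Schwarz inequality now gives

$$
\ln E\,e^{cJ_t}\le C\,(1+W_0e^{-ct})\qquad\text{for all }t\ge0.\tag{12}
$$

Since $W_0\le2T$, the right side is at most $C$ for $t\ge T$. As $D_t\le J_t$, this proves Eq. (3) for deviations below the target.

What limits deviations above the target? The controller cannot switch off a full packet, so we must show that nonempty packets leave the chain steadily. First note that

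$$
Z_{s+1}\le Z_s\ \text{ if }h^s\le0,\qquad Z_{s+1}\le J_s\ \text{ if }h^s>0.\tag{13}
$$

The first case has no ignitions, and in the second $Y_s>0$ implies $Z_s<P_s$.

Fix $t\ge2T$. If $h^s\le0$ throughout $t-T\le s<t$, then every packet is empty at time $t$ and $Z_t<0$. Otherwise let $s=t-1-k$ be the last time in this interval with $h^s>0$. There are no later ignitions before time $t$, so

$$
Z_t\le J_{t-1-k}-R,\tag{14}
$$

where $R$ counts the packets that are nonempty at time $t-k$ and have been removed by time $t$.

To bound $R$, we generate each packet $b\ge1$ from its own independent random variables. Its first ignition occurs when its accumulated exposure $\sum_{s\ge b-1}\ell_s$, with $\ell_s=-n\ln[1-(h^s)^+]$, reaches a unit exponential variable $\xi_b$. Given ignition, a single uniformly chosen node fires with probability at least $(1-\eta)^{n-1}\ge1/2$. We may therefore toss a fair coin, fire one uniformly chosen node on heads, and sample the residual law on tails. The $j$th subsequent update compares the firing probabilities with the packet's $j$th vector of independent uniform variables. By memorylessness of $\xi_b$, this construction has the correct law.

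Let $L=\lceil4\tau/\alpha\rceil$, and define $a$ by $1-e^{-a}=\hat S/4$. Call a packet *lucky* if three conditions hold:

- $\xi_b<a$ and its coin shows heads.
- The uncontrolled dynamics, started at its chosen node and driven by its uniforms, reaches $\mathbf 1$ within $L$ steps.
- In those steps, no uniform lies within $\eta$ of the probability with which it is compared.

These conditions do not involve the control signal. Packets are therefore lucky independently, each with probability at least

$$
\frac{\hat S}{8}\Big(\alpha-\frac\tau L-2\eta nL\Big)\ge\frac{\alpha\hat S}{16}.\tag{15}
$$

Because $|h|\le\eta$, a lucky packet follows its uncontrolled path. If it is still in the chain $L$ steps after its first ignition, it is full.

Put $K=\lfloor\hat ST/8\rfloor$. We may assume $K\ge L$, since otherwise $T\le C$ and Eq. (3) is trivial. Let $t'=t-2K$ and $H=\sum_{s=t-T}^{t'-1}\ell_s$. By Eq. (12) and Hoeffding's inequality, the following both hold except with probability $e^{C-cT}$:

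- $F_{t'}\ge3\hat ST/4$.
- Fewer than $\hat ST/2$ of the packets $b\in(t-T,t']$ have $\xi_b<a$.

Only $2K\le\hat ST/4$ of the packets present at time $t'$ have $b\le t-T$. On this event, then, at least $\hat ST/2$ packets $b\in(t-T,t']$ have ignited by time $t'$. Each of them has $\xi_b\le H$, which forces $H\ge a$.

For $1\le j\le K$, packet $t-T-j+1$ is last present at time $t-j$, and it receives all of the exposure $H$. If it is lucky, it ignites by time $t'$ and is full by time $t'+L\le t-j$. If also $j\le k$, it counts toward $R$: it is present at time $t-k$ and cannot have ignited later. Thus $R\ge\Lambda_{\min(k,K)}$, where $\Lambda_i$ is the number of lucky packets with $j\le i$.

Equations (12) and (15) and the Cauchy–Schwarz inequality give

$$
E\exp\big[c\,(J_{t-1-k}-\Lambda_{\min(k,K)})\big]\le e^{C-c'\min(k,K)}
$$

for another such constant $c'>0$. Apply Markov's inequality, sum over $0\le k<T$, and use Eq. (14). The result is

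$$
\Pr(Z_t>x)\le e^{C-cx}+e^{C-cT}.
$$

Only $x\le T$ matters, so the second term can be absorbed into the first. With Eq. (5), this completes the proof of Eq. (3) in cases (a) and (b).

Can other wirings do better? The rate $S^t$ is a multiple of $1/N$. Averaged over targets in any fixed interval, the error of any network under any controller is therefore at least $[1-o(1)]/(4N)$.

The threshold in Eq. (4) is also sharp. Consider Eq. (1) with any $A\ge0$, in any stationary distribution, and let $\mathcal E=E|S-\hat S|$. If a fraction $\rho$ of the rows have sums at most $g'<1$, then

$$
\hat S-\mathcal E\le ES\le1-\rho(1-g')+\mu\mathcal E .\tag{16}
$$

So if $k_{\min}$ is the smallest in-degree in the list and $wk_{\min}<1$, no excitatory wiring has vanishing error at targets near $1$. If all row sums are at most $g'$, the largest mean nodal activity $p$ obeys $\hat S-\mathcal E\le p\le g'p+\mu\mathcal E$. This gives

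$$
\frac{\mathcal E}{\hat S}\ge\frac{1-g'}{1-g'+\mu},\tag{17}
$$

which is the error found in Ref. [4] at $\lambda=g'$. For homogeneous excitatory networks, rewiring cannot improve the weak-coupling branch of that error curve. The chain reduces the whole strong-coupling branch to $O(1/N)$.

In well-mixed networks, criticality is indeed necessary. Let $A=\lambda M$, where $M$ is doubly stochastic with second singular value at most $\beta<1$, and put $\mathbf x=M\mathbf s$. Since $N^{-1}\sum_ix_i^2\le S^2+\beta^2S(1-S)$,

$$
N^{-1}\sum_ix_i(1-x_i)\ge(1-\beta^2)\,S(1-S).\tag{18}
$$

For $\lambda>1$ we have $\sigma(\lambda x+h)\ge x+\min\{\lambda-1,1\}\,x(1-x)-|h|$. We also have $S(1-S)\ge\hat S(1-\hat S)-|S-\hat S|$. Stationarity then implies

$$
\mathcal E\ge\frac{\gamma\,\hat S(1-\hat S)}{\mu+\gamma},\qquad\gamma=(1-\beta^2)\min\{\lambda-1,1\}.\tag{19}
$$

At $\lambda=1$, each firing probability is within $|h|$ of $x_i$. The conditional variance of one update gives

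$$
E(S-\hat S)^2\ge\frac{(1-\beta^2)\hat S(1-\hat S)-(1+\mu)\mathcal E}{N}.\tag{20}
$$

For fixed $\beta$, the root-mean-square error at criticality is thus at least of order $N^{-1/2}$. The chain escapes Eq. (18) because almost every node sees either all or none of its inputs active. For the same reason, the branching-function approximation of Ref. [4] does not apply to it.

Is the long settling time of the chain avoidable? Let $A\ge0$ be any network whose nonzero entries are at least $w$, and suppose it has stationary error $\mathcal E$ at target $\hat S$ and gain $\mu$. Let $v_j$ be the number of nodes reached by walks of exactly $j$ links, averaged over the starting node. Run the stronger network $(1+\delta)A$ with any control signal $\tilde h^t$. Start it either from that stationary distribution or with all nodes active. We claim that its rate obeys

$$
E\tilde S^t\ge\hat S-\mathcal E\Big(1+\mu\sum_{j=0}^{t-1}v_j\Big)-\Pr\big(\tilde h^s<-\delta w\text{ for some }s<t\big).\tag{21}
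$$

To see this, drive three processes with the same uniform variables. Let $\mathbf s$ be the stationary controlled process on $A$, let $\mathbf y$ be the uncontrolled process on $A$ with $\mathbf y^0=\mathbf s^0$, and let $\tilde{\mathbf s}$ be the process on $(1+\delta)A$, with $\tilde{\mathbf s}^0\ge\mathbf s^0$. Each input $(A\mathbf y)_i$ is either zero or at least $w$. By induction, $\tilde{\mathbf s}\ge\mathbf y$ as long as $\tilde h\ge-\delta w$.

Call a spike of $\mathbf s$ *induced* if it would not have occurred with $h$ set to zero in that one update. Each node emits an induced spike with probability at most $\mu\mathcal E$ per step. If $s_i^t>y_i^t$, then either this spike is induced or some input node $j$ has $s_j^{t-1}>y_j^{t-1}$. Tracing backward, the mean fraction of nodes with $s_i^t>y_i^t$ is at most $\mu\mathcal E\sum_{j<t}v_j$. Since $ES\ge\hat S-\mathcal E$, Eq. (21) follows.

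For proportional control with $\mu\le\delta w$, the last term of Eq. (21) vanishes for every new target. Suppose also that $v_j\le v(j+1)^d$, as on a $d$-dimensional lattice with short-range links. Lowering the mean rate to $\hat S-\Delta$, with $\Delta\ge2\mathcal E$, then takes time

$$
t\ge\Big(\frac{\Delta}{2\mu v\,\mathcal E}\Big)^{1/(d+1)}.\tag{22}
$$

The chain has $d=0$, and for fixed $B=wG$ it attains this order by Eq. (3).

A critical network need not be slow. Let $A$ be doubly stochastic and $\mu\le1$. For $x\in[0,1]$, the quantity $\sigma(x+h)-x$ lies between $h(1-x)$ and $h$ when $0\le h\le1$, and between $h$ and $hx$ when $-1\le h\le0$. Averaging over nodes, and adding a sampling error of at most $1/(2\sqrt N)$ per step, we find

$$
E|S^t-\hat S|\le(1-\nu)^t+\frac1{2\nu\sqrt N},\qquad\nu=\mu\min\{\hat S,1-\hat S\}.\tag{23}
$$

Here the error vanishes as $N$ grows, while the relaxation time stays bounded.

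In summary, accurate proportional control requires neither criticality nor homogeneous degrees. Above the sharp coupling threshold of Eq. (4), a layered wiring holds every target with error of the smallest possible order. For weakly controlled excitatory networks with polynomially growing neighborhoods, tuning is what allows accuracy and speed together. Our constants are not optimized, and we make no claim about the particular network sizes simulated in Ref. [4]. Two questions remain open: the largest controllable range of a heterogeneous network when $wk_{\min}\le1$, and whether a power law like Eq. (22) holds when neighborhoods grow exponentially.

---

[1] O. Kinouchi and M. Copelli, Nature Physics **2**, 348 (2006).

[2] W. L. Shew and D. Plenz, The Neuroscientist **19**, 88 (2013).

[3] D. B. Larremore, W. L. Shew, E. Ott, F. Sorrentino, and J. G. Restrepo, Physical Review Letters **112**, 138103 (2014).

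[4] K. Finlinson, W. L. Shew, D. B. Larremore, and J. G. Restrepo, arXiv:1912.06690 (2019).

[5] M. Abeles, *Corticonics* (Cambridge University Press, 1991).

[6] M. Diesmann, M.-O. Gewaltig, and A. Aertsen, Nature **402**, 529 (1999).

[7] T. Nowotny and R. Huerta, Biological Cybernetics **89**, 237 (2003).

[8] N. A. Cayco-Gajic and E. Shea-Brown, Neural Computation **25**, 1768 (2013).

[9] A. A. Koulakov, S. Raghavachari, A. Kepecs, and J. E. Lisman, Nature Neuroscience **5**, 775 (2002).

[10] M. S. Goldman, Neuron **61**, 621 (2009).

[11] J. Ueda, L. Odhner, and H. H. Asada, International Journal of Robotics Research **26**, 1251 (2007).

[12] C. Trengove, C. van Leeuwen, and M. Diesmann, Journal of Computational Neuroscience **34**, 185 (2013).

[13] P. Moretti and M. A. Muñoz, Nature Communications **4**, 2521 (2013).

[14] K. McClain, S. Rawat, M. Morrell, S. Martiniani, D. J. Heeger, and F. Morone, arXiv:2608.21586 (2026).

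[15] B. Hajek, Advances in Applied Probability **14**, 502 (1982).

## Supplemental Material

*Large gain without clipping.* Here constants may depend on $B$, $\mu$ and $\hat S$, and we may assume that $T$ is large. Let $\mathcal G$ be the set of states with $|Y|+P\le\delta_0T$, and start the clipped process in $\mathcal G$. Equations (5) and (13) give

$$
|D_t|\le\max\Big\{\delta_0T,\ \max_{s\le t}J_s\Big\}.
$$

Clipping acts only if $|D_t|>\eta T/\mu$. By Eq. (12),

$$
\Pr(J_s>\eta T/\mu)\le\exp\big[C+C\delta_0T-c\eta T/\mu\big].
$$

For a small enough fixed $\delta_0$, the clipped and unclipped processes therefore agree through time $t$, except with probability

$$
(t+1)\,e^{C-cT}.\tag{S1}
$$

This holds for every $\mu>0$ and every $B$ satisfying (i) and (ii). Once established, control persists for a time exponential in $T$ at any fixed gain.

Now assume case (c). We show that the unclipped process enters $\mathcal G$ by time $2T$, except with probability $e^{C-cT}$. Write $e_t=S^t-\hat S$, and let $B\ge M$ with $M$ doubly stochastic. In a packet with state $z$, node $i$ fires with probability at least $\sigma(x_i+h)$, where $\mathbf x=Mz$. This is at least $x_i+h$ for $h\le0$, and at least $x_i+h(1-x_i)$ for $h>0$. Replacing the oldest packet lowers $S$ by at most $1/T$.

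Fix $\zeta>0$. By these bounds, Eq. (6) and Hoeffding's inequality, the following hold for all $t<2T$, except with probability exponentially small in $T$:

$$
e_{t+1}\ge(1-\mu)e_t^+-[1-\mu(1-\hat S)]\,e_t^--\zeta,\tag{S2}
$$

$$
\frac{\Psi_{t+1}}T\le\Big(1-\frac1{2\tau}\Big)\frac{\Psi_t}T+\tau m\,e_t^-+\zeta\qquad\text{whenever }|h^t|\le\eta.\tag{S3}
$$

Iterating Eq. (S2) gives $e_t^-\le C\zeta$ for $T/2\le t\le2T$, with $C$ independent of $\zeta$.

There is a time $t_*\in[T,2T]$ with $e_{t_*}\le0$. Otherwise nothing would ignite for $T$ steps, and we would have $S^{2T}=0$. Equation (S2) also gives $(1-\mu)e_t^+\le e_{t+1}^++\zeta$. Going backward from $t_*$, we obtain $|e_t|\le C_q\zeta$ on $[t_*-q,t_*]$ for any fixed $q$.

Choose $q$ so that $\tau[1-1/(2\tau)]^q\le\delta_0/4$. Then choose $\zeta$ small enough that $|h^t|\le\eta$ on this interval, that $|e_{t_*}|\le\delta_0/3$, and that iterating Eq. (S3) gives $\Psi_{t_*}\le\delta_0T/3$. At time $t_*$ we then have

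$$
|Y|+P\le|D|+2P\le\delta_0T .
$$

From the first entrance into $\mathcal G$, apply Eq. (S1) and case (b). This proves Eq. (3) at $t=4T$, uniformly in the initial state. The Markov property extends it to all later times.

*Prescribed degrees and inhibition.* Given the list of degree pairs, form a square matrix with one row per pair as the sum of three terms: $(k_{\min}-1)I$, a cyclic permutation matrix, and any nonnegative integer matrix supplying the remaining row and column sums. The last exists because the totals are equal. Fix a block size at least as large as the largest entry. Replace each entry $k$ by a circulant block with ones at offsets $0,\dots,k-1$.

The resulting $0$–$1$ matrix $G$ has the prescribed degree distribution. Its diagonal blocks contain offsets $0$ and $1$, and the cyclic permutation connects the blocks, so $G$ is primitive. It also contains a $k_{\min}$-regular subgraph $G_0$. Under Eq. (4), $B=wG$ satisfies (i) and dominates the doubly stochastic matrix $G_0/k_{\min}$. At each step, with positive probability, every node with positive input fires. Primitivity then makes $\mathbf 1$ reachable from every nonzero state, which proves (ii).

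To include inhibition, replace each node of $G$ by four excitatory nodes and one inhibitory node. Replace each link by all $25$ links between the two groups, with weight $\pm w$ according to the sender. All degrees are multiplied by five, and (i) holds if $3wk_{\min}>1$. The nodes of a group share their input. Hence, with positive probability, each group with positive input fires completely and the others stay silent. On such states the active groups spread along $G$ as before, so (ii) holds.

*Wide layers.* Suppose $B\ge gM$ entrywise, where $M$ is doubly stochastic with second singular value at most $\beta<1$. We may take $1<g\le2$. We show that (ii) holds with $\alpha\ge c$ and $\tau\le C\log n$, where the constants depend only on $g$ and $\beta$.

Let $X$ and $X'$ be the numbers of active nodes before and after one uncontrolled update from state $z$. Put $\mathbf x=Mz$ and $U=\sum_ix_i(1-x_i)$. By Eq. (18), $U\ge(1-\beta^2)X(1-X/n)$. Node $i$ fires with probability at least $p_i=x_i+(g-1)x_i(1-x_i)$, and $p_i(1-p_i)\le2x_i(1-x_i)$. For $0<y\le y_0=(g-1)/4$, it follows that

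$$
Ee^{-yX'}\le\exp\sum_i\big[-yp_i+y^2p_i(1-p_i)\big]\le e^{-yX-2yy_0U}.\tag{S4}
$$

Consider the function

$$
\Phi(X)=\int_0^{y_0}\frac{1-e^{-yX}}y\,dy-\ln(n+1-X),
$$

whose range has length $O(\log n)$. The first term has nonnegative drift by Eq. (S4). For $1\le X\le n/2$, a change of variables shows that this drift is at least

$$
\int_0^{y_0}e^{-y}\big[1-e^{-y_0(1-\beta^2)y}\big]\frac{dy}y>0 .
$$

By convexity, the second term has drift at least $(g-1)U/(n+1-X)\ge0$. For $n/2\le X<n$, this is at least $(g-1)(1-\beta^2)/4$.

The drift of $\Phi$ is thus bounded below by a positive constant until absorption, and optional stopping gives $\tau\le C\log n$. Optional stopping for the supermartingale $e^{-y_0X}$ gives $\alpha\ge1-e^{-y_0}$. With $\mu=\eta$ and fixed $g$, $\beta$ and $\hat S$, every parameter in the polynomial bound of case (a) is $O(\log n)$. The root-mean-square error after $2T$ steps is therefore at most $(\log n)^{O(1)}/T$.
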